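# Decentralized Variational Inequalities on Every Network: Average Distance and Round Complexity up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many communication rounds a *given* network of $M$ nodes needs to solve a variational inequality (VI) on an unbounded domain. The local operators are Lipschitz, and only their average is assumed to be strongly monotone, to be monotone, or to have a Minty solution.

On a fixed connected graph, our method pays the *average* distance between nodes per extragradient-type step. The diameter enters only additively (once per restart in the strongly monotone case), and the stochastic term has linear speedup in $M$. A dimension-free lower bound for randomized algorithms shows that the average distance is the optimal factor up to $O(\log M)$ on every graph, and up to a constant on planar graphs.

For an arbitrary time-varying directed network, we identify one combinatorial quantity that determines the optimal rate up to $O(\log M)$, or up to $O(\log^2M)$ in the exponent in the strongly monotone case. The method attaining it knows nothing about the network. This part assumes exact oracles, bounded heterogeneity and unrestricted messages, and guarantees accuracy at half of the nodes. In the Minty case, our lower bounds use an infinite-dimensional Hilbert space.

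## 1 Introduction

Adversarial training and other saddle-point problems with data on many devices lead to the following task. Node $m\in\{1,\dots,M\}$ has a stochastic oracle for an operator $F_m$ on a real Hilbert space, for instance $\mathbb R^d$. The nodes must find $z^*$ such that

$$\langle F(z),z-z^*\rangle\ge 0\quad\text{for all }z,\qquad F=\frac1M\sum_{m=1}^M F_m. \tag{1}$$

Beznosikov et al. [1] analyzed a local extragradient method for (1) on time-varying networks, assuming structure only on the average $F$. One of their aims was to quantify the influence of the network. Their rates measure it by $\tau/p$, where $\tau$ gossip steps reduce the expected squared disagreement by the factor $1-p$.

Known optimal methods are optimal for the worst network with a given mixing parameter. This leaves open how fast (1) can be solved on the network that one actually has.

The natural guess is one diameter per extragradient step. No node can be left out, since a partial average need not be monotone, and stale values can destabilize rotational dynamics. We show that this guess is wrong. A fraction $\alpha$ of the nodes contributes at most $\alpha L$ to the Lipschitz constant. Its staleness can be neutralized by giving weight $\alpha$ to an equally stale iterate.

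**Our Contributions:**

1. **Fixed graphs.** In all three settings of [1], we replace the mixing time by the average distance $\bar d$, plus additive diameter terms. The method sends at most one vector per edge, direction and round. It needs no heterogeneity bound and has no error floor in the Minty case. On some trees it improves the bounds based on the spectral gap or the diameter by a factor $\tilde\Omega(\sqrt M)$.

2. **Optimality on each graph.** In sufficiently high dimension (infinite in the Minty case), no randomized algorithm improves the factor $\bar d$ by more than $O(\log M)$, even with unrestricted messages. On planar graphs the possible improvement is $O(1)$.

3. **Every time-varying network.** We define the *barrier weight* of a sequence of directed graphs. For exact oracles, bounded heterogeneity and unrestricted messages, it equals, up to logarithms, the number of centralized steps that the sequence can support at half of its nodes. The upper bound needs no knowledge of the sequence. The lower bound allows full knowledge of it.

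## 2 Related Work

**Decentralized VIs.** For strongly monotone problems with condition number $\kappa$, and gossip matrices with condition number $\chi$, the optimal round complexities are $\tilde\Theta(\sqrt\chi\,\kappa)$ on fixed networks and $\tilde\Theta(\chi\kappa)$ on time-varying ones [2, 3]. As in minimization [4, 5], the lower bounds use specially chosen networks. Lower bounds in terms of the diameter appear in [3, 4, 6]. Theorem 5.1 shows that, for locally Lipschitz VIs, such bounds must be read as worst cases over graphs. Graph-dependent optimal time complexities for stochastic minimization are studied in [7].

**Delays.** Our update combines the optimistic step [8, 9] with the averaging of stale local steps used for convex minimization in [10], where the rate depends on the slowest worker. Anchoring at an old iterate also underlies variance reduction for VIs [11]. Pipelining along a tree appears in [12, 13], and average-delay bounds for minimization in [14, 15]. Delayed oracles for monotone VIs are studied in [16]. We know of no earlier average-distance or average-delay rate for heterogeneous VIs.

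**Tools.** Splitting a chain between nodes and hiding it in random directions follow [17, 18]. We replace the chain by a weighted flow. Lemma B.1 adapts a standard pruning argument for expanders (compare [19]). We also use theorems of Rabinovich [20] and of Benyamini and Sternfeld [21], which are stated where needed.

## 3 Algorithm

In round $t=1,2,\dots$, every node first computes and calls its own oracle. It then sends messages along the edges of a directed graph $G^t$. After round $K$, the nodes compute once more and output. We call this last computation round $K+1$.

Node $m$ *reaches* $m'$ in an interval of rounds if $m=m'$, or if some path from $m$ to $m'$ uses edges from strictly increasing rounds of that interval. A set $A$ is *linked* to a set $B$ if some node of $A$ reaches some node of $B$. Throughout, $M\ge2$, $\ell=\lceil\log_2M\rceil$ and $\gamma=1/(10L)$.

**Definition 3.1 (Distances).** For a fixed connected undirected graph, let $d_{\max}$ be its diameter, and let

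$$\bar d=\frac1{M^2}\sum_{m,m'}\operatorname{dist}(m,m'),\qquad \omega=\max_{|A|\ge M/2}\ \frac1M\sum_m \operatorname{dist}(m,A).$$

On such a graph, choose a root whose mean distance to the nodes is at most $\bar d$, and a shortest-path tree. Let $d_m$ be the depth of node $m$.

**Algorithm 1: Lagged Optimistic Method on a Fixed Graph**

*Parameters:* an even period $h\ge\bar d$, lags $r_m=1+\lceil 2d_m/h\rceil$, and times $t_k=2d_{\max}+kh$.

*Initialize:* $z^k=z^0$ for $k\le0$.

For $k=1,\dots,n$:

1. In the $h$ rounds ending with round $t_k-d_m$, node $m$ draws $h/2$ fresh samples at each of $z^{k-r_m}$ and $z^{k-2r_m}$. Write $\tilde F_m$ for the sample means.
2. In round $t_k-d_m$, it adds its term of (2) to the sums received from its children and sends the result to its parent.
3. In round $t_k$, the root computes and sends down the tree

$$z^k=\frac1M\sum_{m}\Big[z^{k-r_m}-\gamma\big(2\tilde F_m(z^{k-r_m})-\tilde F_m(z^{k-2r_m})\big)\Big]. \tag{2}$$

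Since $r_mh\ge 2d_m+h$, every iterate arrives before it is needed. A run takes at most $nh+3d_{\max}$ rounds, including the distribution of its starting point and its output.

On an unknown network the lags cannot be fixed in advance. A leader instead waits until the *distribution* of the lags is acceptable.

**Algorithm 2: Lagged Optimistic Method on an Unknown Network**

*Parameters:* a leader, weights $\pi_{2^j}=2^{-j-1}/\ell$ for $1\le j\le\ell$, and $\pi_1=1-\sum_{j=1}^{\ell}\pi_{2^j}$.

*Initialize:* $z^k=z^0$ and $g_m^k=0$ for $k\le0$. A value is *delivered* once the leader knows it.

In every round:

1. Each node $m$ computes $g_m^i=F_m(z^i)$ for every new iterate $z^i$, $i\ge1$, that it has learned.
2. The leader makes its next step $k$ if, for each $j=0,\dots,\ell$, fewer than $2^{-j}M/\ell$ of the values $g_1^{k-2^j},\dots,g_M^{k-2^j}$ are undelivered. The step is

$$z^k=\sum_r\pi_r z^{k-r}-\frac\gamma M\sum_m g_m^{k-b(m,k)}-\frac\gamma M\sum_{\substack{m,\ i\ge1\\ i+f(m,i)=k}}\big(g_m^i-g_m^{i-b(m,i)}\big). \tag{3}$$

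3. Each node forwards all iterates and values that it knows.

Here $b(m,k)$ is the least $r\in\{1,2,4,\dots\}$ such that $g_m^{k-r}$ has been delivered at step $k$. Similarly, $f(m,i)$ is the least such $r$ for which $g_m^i$ has been delivered at step $i+r$. The test with $j=\ell$ allows no missing value, so both lags are at most $2^\ell$.

**Definition 3.2 (Barrier weight).** For integers $s<t$, a *barrier* on $(s,t)$ is a pair of nonempty node sets $A,B$ of equal size such that $A$ is not linked to $B$ in rounds $s+1,\dots,t-1$. For $\Lambda\ge1$, put

$$W_\Lambda(K)=\min\sum_j\min\{M/|A_j|,\Lambda\}.$$

The minimum is over all partitions $0=t_0<t_1<\dots<t_n=K+1$ and all barriers $(A_j,B_j)$ on $(t_{j-1},t_j)$. We write $W=W_M$.

Thus $W(K)$ is small when the $K$ rounds can be covered by a few periods, each of which separates two large sets.

## 4 Setting and Assumptions

We use the assumptions of [1] on the operators. A solution $z^*$ of (1) exists, and $\|z^0-z^*\|\le R$. Continuity gives $F(z^*)=0$.

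**Assumption 4.1 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz.

**Assumption 4.2.** The average $F$ satisfies one of the following.

- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, with $\kappa=L/\mu\ge2$.
- **(M)** $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$.
- **(NM)** Only the Minty condition (1) holds.

**Assumption 4.3 (Bounded noise).** Oracle calls use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 4.4 ($D$-heterogeneity).** $\|F_m(z)-F(z)\|\le D$ for all $m$ and $z$. We use this only for time-varying networks.

Let $\operatorname{Gap}(z)=\sup_{\|u-z^0\|\le2R}\langle F(u),z-u\rangle$. The normalized error $\operatorname{err}(z)$ is

$$\frac{\|z-z^*\|^2}{R^2}\ \text{ in (SM)},\qquad \frac{\operatorname{Gap}(z)}{LR^2}\ \text{ in (M)},\qquad \frac{\|F(z)\|^2}{L^2R^2}\ \text{ in (NM)}.$$

For comparison, $n$ exact centralized extragradient steps give error $e^{-\Omega(n/\kappa)}$ in (SM), and $O(1/n)$ in the other two cases.

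Our methods output $\hat z=\frac1n\sum_{k=1}^nz^k$ in (SM) and (M), and a uniformly random iterate in (NM). In (SM) they are restarted from $\hat z$ every $\lceil320\kappa\rceil$ steps.

The lower bounds apply to every *admissible algorithm*. Such an algorithm may be randomized, know the whole network in advance, and send arbitrary messages. It makes at most $q$ oracle calls per node and round, where $q$ is any finite number independent of the dimension. The hard instances have finite dimension in (SM) and (M), and infinite dimension in (NM). The letters $c,C$ denote positive absolute constants.

## 5 Main Results

**Theorem 5.1 (Fixed graphs).** Let Assumptions 4.1–4.3 hold on a connected graph, and let $0<\varepsilon\le1/2$. With suitable parameters, Algorithm 1 gives every node a point with $\mathbb E\operatorname{err}\le\varepsilon$ after the following number of rounds.

- Strongly monotone case:
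$$O\Big((d_{\max}+\kappa\bar d)\log\frac1\varepsilon+\frac{\sigma^2}{M\mu^2R^2\varepsilon}\Big).$$
- Monotone and non-monotone cases:
$$O\Big(d_{\max}+\frac{\bar d}{\varepsilon}+\frac{\sigma^2}{ML^2R^2\varepsilon^2}\Big).$$

Each node makes at most one oracle call per round.

**Theorem 5.2 (Lower bound on each graph).** Fix a connected graph and $0<\varepsilon\le c$. Suppose that an admissible algorithm achieves $\mathbb E\operatorname{err}\le\varepsilon$ at every node after $K$ rounds, on all instances satisfying Assumptions 4.1 and 4.2 with $\sigma=0$. Then

$$K\ge c\Big(d_{\max}+\kappa\omega\log\frac1\varepsilon\Big)\ \text{ in (SM)},\qquad K\ge c\Big(d_{\max}+\frac\omega\varepsilon\Big)\ \text{ in (M) and (NM)}.$$

Moreover, $\omega\ge\bar d/(130\ell)$ on every graph, and $\omega\ge c\bar d$ on every planar graph.

On planar graphs, the noiseless complexity in (M) and (NM) is therefore $\Theta(d_{\max}+\bar d/\varepsilon)$. In (SM) it is $\Theta(\kappa\bar d\log(1/\varepsilon))$ whenever $\kappa\bar d\ge d_{\max}$. On all other graphs, the same statements hold up to $O(\log M)$.

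**Theorem 5.3 (Every time-varying network).** Fix any directed graphs $G^1,\dots,G^K$. Consider instances satisfying Assumptions 4.1, 4.2 and 4.4 with $\sigma=0$ and $D\le LR$.

(a) For at least half of the choices of leader, the leader's output in Algorithm 2 satisfies

$$\mathbb E\operatorname{err}\le C\exp\Big(-\frac{c\,W_\kappa(K)}{\kappa\log M}\Big)\ \text{ in (SM)},\qquad \mathbb E\operatorname{err}\le \frac{C\log M}{W(K)}\ \text{ in (M) and (NM)}.$$

(b) For every admissible algorithm there is an instance on which, with probability at least $1/2$, the outputs of all nodes satisfy

$$\operatorname{err}\ge c\exp\Big(-\frac{C\,W_\kappa(K)}{\kappa}\log\Big(2+\frac M\kappa\Big)\Big)\ \text{ in (SM)},\qquad \operatorname{err}\ge\frac c{W(K)}\ \text{ in (M) and (NM)}.$$

If each node leads its own copy of Algorithm 2, then at least half of the nodes attain (a). One cannot require this of all nodes, because the theorem assumes no connectivity. For $D>LR$, part (a) applies with $R$ replaced by $D/L$.

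**Comparison with the mixing time.** Suppose that the expected consensus assumption of [1] holds for each block of $\tau$ rounds, conditionally on the past. The product $\Pi$ of the mixing matrices in $j$ blocks then satisfies

$$\mathbb E\|\Pi-\mathbf 1\mathbf 1^\top/M\|_F^2\le M(1-p)^j.$$

A zero entry makes this squared norm at least $M^{-2}$. So for $j=\lceil\ln(2M^3)/p\rceil$, all nodes reach each other within $j$ blocks with probability at least $1/2$. Each such group of rounds must contain a partition point of Definition 3.2. Hence

$$\mathbb EW_\Lambda(K)\ge\tfrac12\lfloor K/(j\tau)\rfloor .$$

Up to a logarithm, the expected barrier weight is thus at least $Kp/\tau$.

## 6 Examples

**A tree with a tail.** Attach a path of $\lfloor\sqrt M\rfloor$ nodes to the center of a star on the remaining nodes. Then $\bar d\le4$ and $d_{\max}\ge\sqrt M$. Every gossip matrix on this graph has $\sqrt\chi\ge c\,d_{\max}/\log M$ [22]. For noiseless monotone problems, bounds proportional to $\sqrt\chi$ or $d_{\max}$ are therefore $\tilde\Omega(\sqrt M/\varepsilon)$. The true complexity is $\Theta(\sqrt M+1/\varepsilon)$.

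**Local steps.** If the graph is complete every $\tau$ rounds and empty otherwise, then $W(K)=\Theta(1+K/\tau)$.

**Unannounced outages.** Let $M>16$ be a square. In each block of $\sqrt M$ rounds, some $\sqrt M$ nodes are offline and the others are fully connected. No node is offline in two consecutive blocks.

A barrier spanning at least one round has $|A|\le\sqrt M$, and no barrier spans four whole blocks. Hence $W(K)=\Theta(K)$, and Algorithm 2 has error $O(\log M/K)$ in (M) and (NM). A method that waits for all nodes makes only $O(1+K/\sqrt M)$ steps.

## 7 Conclusion

For locally Lipschitz VIs, the cost of a network is given, up to logarithms, by its average distance or its barrier weight. Three questions are left open here: closing the logarithmic gaps, attaining Theorem 5.3(a) with short messages, and proving the (NM) lower bounds in finite dimension.

# Supplementary Material

## A The Lagged Recursion and Proof of Theorem 5.1

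**Lemma A.1.** Let Assumptions 4.1 and 4.2 hold. Let $\pi$ be a finitely supported distribution on the positive integers with mean $\bar r$. Suppose that:

- The lags $b,f$ are deterministic. For each $k\le n$ and each $r$, at most $4\pi_rM$ nodes have $b(m,k)=r$, and at most $4\pi_rM$ nodes have $f(m,k)=r$.
- For $k\le0$, we have $z^k=z^0$ and $\|g_m^k-F_m(z^0)\|\le L\rho$. For $k\ge1$, we have $g_m^k=F_m(z^k)$.
- The iterate $z^k$ equals the right side of (3) minus $\gamma\zeta^k$. Given $\zeta^1,\dots,\zeta^{k-1}$, the vector $\zeta^k$ has mean zero and second moment at most $\varsigma^2$.

Put $\Gamma=\bar r(R^2+\rho^2)+\gamma^2n\varsigma^2$. Then, in (SM), (M) and (NM) respectively,

$$\mathbb E\|\hat z-z^*\|^2\le\frac{\Gamma}{\gamma\mu n},\qquad \mathbb E\operatorname{Gap}(\hat z)\le\frac{3\Gamma}{\gamma n},\qquad \frac1n\sum_{k=1}^n\mathbb E\|F(z^k)\|^2\le\frac{28\Gamma}{\gamma^2n}.$$

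*Proof.* **Step 1: an identity.** Let $\delta_m^k=g_m^k-g_m^{k-b(m,k)}$. For $r$ in the support of $\pi$, set $x_r^k=z^0$ if $k\le0$, and otherwise

$$x_r^k=z^k-\frac{\gamma}{\pi_rM}\sum_{m:\,f(m,k)=r}\delta_m^k .$$

The recursion reads

$$z^k=\sum_r\pi_rx_r^{k-r}-\frac\gamma M\sum_mg_m^{k-b(m,k)}-\gamma\zeta^k.$$

Also $\sum_r\pi_rx_r^k=z^k-\frac\gamma M\sum_m\delta_m^k$. Together these give

$$\gamma\big(F(z^k)+\zeta^k\big)=\sum_r\pi_r\,(x_r^{k-r}-x_r^k). \tag{4}$$

Define

$$P=\sum_{k=1}^n\sum_r\pi_r\|z^k-x_r^{k-r}\|^2,\qquad Q=\sum_{k=1}^n\sum_r\pi_r\|z^k-x_r^k\|^2 .$$

Take the inner product of (4) with $2(z^k-u)$ and use

$$2\langle x-x',z-u\rangle=\|x-u\|^2-\|x'-u\|^2-\|z-x\|^2+\|z-x'\|^2.$$

For each $r$, the sum over $k$ telescopes and leaves at most $r$ initial terms. So for every $u$,

$$2\gamma\sum_{k=1}^n\langle F(z^k)+\zeta^k,z^k-u\rangle\le\bar r\|z^0-u\|^2-P+Q. \tag{5}$$

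**Step 2: bounding $Q$.** Cauchy–Schwarz and the condition on $f$ give $Q\le\frac{4\gamma^2}M\sum_{k,m}\|\delta_m^k\|^2$. If $b(m,k)=r$, then

$$\|\delta_m^k\|^2\le2L^2\big(\|z^k-x_r^{k-r}\|^2+\|x_r^{k-r}-z^{k-r}\|^2+\rho^2\mathbf 1_{k\le r}\big),$$

because at most one of the last two terms is nonzero. The condition on $b$ now gives $Q\le32\gamma^2L^2(P+Q+\bar r\rho^2)$. Since $32\gamma^2L^2\le1/3$,

$$Q\le\tfrac12(P+\bar r\rho^2). \tag{6}$$

**Step 3: the three cases.** The vector $z^k+\gamma\zeta^k$ is determined by the past. Hence $\mathbb E\langle\zeta^k,z^k-u\rangle\ge-\gamma\varsigma^2$ for fixed $u$. With $u=z^*$, (5) and (6) yield

$$2\gamma\sum_k\mathbb E\langle F(z^k),z^k-z^*\rangle+\tfrac12\mathbb EP\le2\Gamma .$$

In (SM), the claim follows from strong monotonicity and Jensen's inequality.

In (NM), we obtain $\mathbb EP\le4\Gamma$. By (4) and (6),

$$\gamma^2\sum_k\mathbb E\|F(z^k)+\zeta^k\|^2\le2\,\mathbb E(P+Q)\le13\Gamma.$$

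The claim follows from $\|F\|^2\le2\|F+\zeta\|^2+2\|\zeta\|^2$.

In (M), use $\langle F(u),z^k-u\rangle\le\langle F(z^k),z^k-u\rangle$ in (5). In the noise term, write $z^k-u=(z^k-z^0)+(z^0-u)$. Take the supremum over $u$, and then the expectation. Since $\mathbb E\|\sum_k\zeta^k\|\le\varsigma\sqrt n$,

$$2\gamma n\,\mathbb E\operatorname{Gap}(\hat z)\le\bar r(4R^2+\rho^2/2)+2\gamma^2n\varsigma^2+4\gamma R\varsigma\sqrt n\le6\Gamma.\qquad\blacksquare$$

**Proof of Theorem 5.1.** Recursion (2) is the case $b(m,k)=f(m,k)=r_m$ and $\rho=0$, with $\pi_r$ the fraction of nodes whose lag is $r$. Its mean lag is $\bar r\le2+2\bar d/h\le4$. Each sample enters exactly one step, so the noise condition holds with $\varsigma^2=10\sigma^2/(Mh)$.

In (M) and (NM), Lemma A.1 gives

$$\mathbb E\operatorname{err}\le C\Big(\frac1n+\frac{\sigma^2}{MhL^2R^2}\Big).$$

Take $n=\Theta(1/\varepsilon)$ and $h=\Theta(\bar d+\sigma^2/(ML^2R^2\varepsilon))$. This is possible because $\bar d\ge1/2$.

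In (SM), a run with $n=\lceil320\kappa\rceil$ started at $z$ gives

$$\mathbb E\|\hat z-z^*\|^2\le\tfrac14\|z-z^*\|^2+\frac{\sigma^2}{\mu LMh}.$$

In run $j$, use the least even $h_j\ge\max\{\bar d,\ 2^{j+1}\sigma^2/(\mu LMR^2)\}$. By induction, the expected squared distance after run $j$ is at most $2^{-j}R^2$. Summing $nh_j+3d_{\max}$ over $j\le\lceil\log_2(1/\varepsilon)\rceil$ proves the bound. $\blacksquare$

## B Proof of Theorem 5.3(a)

**Lemma B.1.** Consider $\ell$ successive intervals of rounds. Suppose that in each of them, every set of at least $M/16$ nodes is linked to every such set. Then more than $15M/16$ nodes each reach at least $M/16$ nodes over these intervals.

*Proof.* Let $N_j(X)$ be the set reached from $X$ in interval $j$. Put $X_\ell=\emptyset$. Going backwards, let $X_{j-1}$ be a largest set $X$ with

$$|X|\le M/8\quad\text{and}\quad|N_j(X)\setminus X_j|\le2|X|.$$

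Inductively, $|X_{j-1}|<M/16$. Otherwise $N_j(X_{j-1})$ would miss fewer than $M/16$ nodes, and so $|N_j(X_{j-1})\setminus X_j|>7M/8$, a contradiction.

Let $Y$ be nonempty and disjoint from $X_{j-1}$, with $|Y|\le M/16$. Maximality, applied to $X_{j-1}\cup Y$, gives $|N_j(Y)\setminus X_j|>2|Y|$.

Now start from a singleton $Y_0$ outside $X_0$, and put $Y_j=N_j(Y_{j-1})\setminus X_j$. The size doubles until it exceeds $M/16$. This happens within $\ell$ steps because $2^\ell\ge M$. $\blacksquare$

**Step 1: measuring time by barrier weight.** Take $\Lambda=\kappa$ in (SM), and $\Lambda=M$ otherwise. Put $w(0)=0$ and $w(t)=W_\Lambda(t-1)$ for $1\le t\le K+1$. A barrier $(A,B)$ on $(s,t)$ implies

$$w(t)\le w(s)+\min\{M/|A|,\Lambda\}.$$

Two disjoint sets of size $\lfloor M/2\rfloor$ form a barrier on $(t,t+1)$. Hence $w(t+1)\le w(t)+3$.

For $0\le x\le W_\Lambda(K)$, let $t(x)$ be the first $t$ with $w(t)\ge x$. Then $w(t(x))<x+3$. The *window* $[x,x']$ consists of rounds $t(x)+1,\dots,t(x')-1$, and its *length* is $x'-x$. The displayed inequality gives two facts:

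- In a window of length $4/\alpha$ with $\alpha\le1$, every set of at least $\alpha M$ nodes is linked to every such set.
- In a window of length $\Lambda+3$, all nodes reach each other.

**Step 2: round trips.** Let $\alpha\le1/16$. Split a window of length $8/\alpha+64\ell$ into parts of lengths $4/\alpha$, $64\ell$ and $4/\alpha$.

Lemma B.1 applies to the middle part. It gives a set $S$ of more than $15M/16$ nodes, each of which reaches at least $M/16$ nodes there. Fewer than $\alpha M$ nodes fail to reach $S$ in the first part. In the last part, any set of at least $M/16$ nodes misses fewer than $\alpha M$ nodes.

Thus, with fewer than $\alpha M$ exceptions, each node reaches all but fewer than $\alpha M$ nodes. Reversing time and edges gives the same statement for being reached.

Put $H=384\ell$ and $J=\lfloor W_\Lambda(K)/H\rfloor$. Call $i\in\{1,\dots,J\}$ *good* for a leader $o$ if the following holds for every $j\ge0$ with $2^j\le i$: fewer than $2^{-j}M/\ell$ nodes $m$ lack a round trip $o\to m\to o$ in the window $[(i-2^j)H,\ iH]$.

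Apply the two statements above to the two halves of this window, with $\alpha_j=2^{-j}/(16\ell)$. The halves are long enough, since $8/\alpha_j+64\ell\le2^jH/2$. So each $i$ is bad for at most a fraction $\sum_j2\alpha_j\le1/4$ of the leaders. By Markov's inequality, at least half of the leaders have at least $J/2$ good indices.

**Step 3: counting steps.** Fix such a leader, with good indices $i_1<i_2<\cdots$. We claim that step $k$ is made by round $t(i_kH)$.

By induction, whenever $k-2^j\ge1$, the iterate $z^{k-2^j}$ was computed by round $t((i_k-2^j)H)$, because $i_{k-2^j}\le i_k-2^j$. Since $i_k$ is good, every test in line 2 passes by round $t(i_kH)$. Step $k-1$ was made in an earlier round, so the claim follows.

Step 1 is always possible. Hence the number of steps satisfies $n\ge\max\{1,J/2\}\ge W_\Lambda(K)/(4H)$.

**Step 4: the rate.** Extend the network by complete graphs after round $K$, so that all lags $f(m,k)$ are defined.

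For $j\ge1$, the test at step $k$ shows that fewer than $2^{1-j}M/\ell=4\pi_{2^j}M$ nodes have $b(m,k)=2^j$. The test at step $k+2^{j-1}$ gives the same bound for $f(m,k)=2^j$. Also $\pi_1\ge1/2$ and $\bar r\le3/2$. Finally, $\|F_m(z^0)\|\le LR+D\le2LR$.

Lemma A.1 therefore applies with $\rho=2R$, $\varsigma=0$ and $\Gamma\le8R^2$. This proves (a) in (M) and (NM).

In (SM), use runs of $n_0=\lceil320\kappa\rceil$ steps, and output the result of the last completed run, or $z^0$ if there is none. Before each later run, the leader waits for all values $F_m$ at the new starting point. It uses them as the initial $g_m^k$, so that $\rho=0$. By Lemma A.1, the error after $j$ runs is at most $4^{-j}$.

The wait fits in a window of length $2(\kappa+3)\le n_0H$. By Step 3, a run and its wait consume at most $2n_0$ good indices. So at least $\lfloor J/(4n_0)\rfloor$ runs are completed. $\blacksquare$

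## C Lower Bounds

### C.1 A general construction

A *flow scheme* consists of the following data.

- A finite acyclic directed multigraph with source $0$ and a set $I$ of other vertices, which contains a sink $\infty$.
- A unit flow $(\phi_e)$ from source to sink, positive on every arc. Write $\phi_i\le1$ for the inflow of $i$.
- Masses $a_i^2>0$ for $i\in I$, with total $N$ and with $a_\infty^2=N/2$.
- For each arc $e$, a nonempty set $S_e$ of nodes that *hold* it. The *load* of the arc is $\lambda_e=M\phi_e/|S_e|$.
- Sets $I(m,t)\subseteq I\setminus\{\infty\}$ for every node $m$ and every $1\le t\le K+1$.

We require three properties.

1. For each node $m$ and each $i\in I$, the arcs held by $m$ that enter $i$ have total load at most $a_i^2$. The same holds for those that leave $i$.
2. $I(m,t)\subseteq I(m',t+1)$ if $m=m'$ or $(m,m')$ is an edge of $G^t$.
3. If $m$ holds an arc $j\to i$ and $j\in I(m,t)\cup\{0\}$, then $i\in I(m,t)$.

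**Lemma C.1.** Given a flow scheme and an admissible algorithm, there is a noiseless instance with $D\le LR$ on which, with probability at least $1/2$, all outputs after $K$ rounds satisfy

$$\operatorname{err}\ge c\,e^{-2E}\ \text{ in (SM)},\qquad \operatorname{err}\ge c/N\ \text{ in (M) and (NM)}.$$

Here $E=\sum_{i\in I}\phi_i\ln\big(1+4a_i^2/(\kappa\phi_i)\big)\le4N/\kappa$.

*Proof.* Normalized errors are invariant under rescaling the variable and the operator. We may therefore take $z^0=0$, $R=\sqrt N$, and any convenient $L$.

**The operators.** Let $z=(z_i)_{i\in I}$ with $z_i\in\mathbb R^{d}$. Let the $v_i$ be independent uniformly random unit vectors. Choose $\eta\in(0,1/2]$ so small that $\beta=(1-\eta)/(1+\eta)$ satisfies $\beta^{|I|}\ge1/2$. Define $s_0=1$ and

$$s_i(z)=\min\Big\{1,\frac{[\langle v_i,z_i\rangle-\eta\|z_i\|]_+}{(1+\eta)a_i}\Big\},\qquad 
\Phi_m(z)_i=\frac{\phi_i}{a_i^2}z_i-\frac{v_i}{a_i}\sum_{\substack{e=(j\to i)\\ m\in S_e}}\lambda_es_j(z).$$

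The average $\Phi$ has the same form, with all arcs present and with $\phi_e$ in place of $\lambda_e$.

For two points $z,z'$, put $\xi_i=\|z_i-z_i'\|/a_i$ and $\xi_0=0$. Then $|s_i(z)-s_i(z')|\le\xi_i$. Averaging property 1 over the nodes gives $\phi_i\le a_i^2$, so the first term of $\Phi_m$ is 1-Lipschitz. The second term is also 1-Lipschitz, because Cauchy–Schwarz and property 1 give, for every $y$,

$$\sum_{e=(j\to i):\,m\in S_e}\lambda_e\xi_j\frac{\|y_i\|}{a_i}\le\|z-z'\|\,\|y\|.$$

So $\Phi_m$ is 2-Lipschitz. In block $i$, the coefficient of $-v_i$ lies in $[0,a_i]$. Hence $\|\Phi_m-\Phi\|\le\sqrt N=R$.

Flow conservation gives

$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\sum_{e=(j\to i)}\phi_e(\xi_i^2-\xi_i\xi_j)\ge\frac12\sum_{e=(j\to i)}\phi_e(\xi_i^2-\xi_j^2)=\frac{\xi_\infty^2}2. \tag{7}$$

**The solution.** For $\nu\ge0$, the operator $\nu z+\Phi(z)$ vanishes at the point $z_i^*=a_i\theta_iv_i$. The numbers $\theta_i\in(0,1]$ are defined in topological order by

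$$(\phi_i+\nu a_i^2)\theta_i=\sum_{e=(j\to i)}\phi_es_j^*,\qquad s_i^*=s_i(z^*)=\beta\theta_i,\qquad s_0^*=1.$$

Concavity of the logarithm gives

$$\phi_i\ln s_i^*\ge\sum_{e=(j\to i)}\phi_e\ln s_j^*+\phi_i\ln\beta-\phi_i\ln(1+\nu a_i^2/\phi_i).$$

When we sum over $i$, the terms of the interior vertices cancel. Therefore

$$\theta_\infty\ge s_\infty^*\ge\tfrac12\exp\Big(-\sum_i\phi_i\ln(1+\nu a_i^2/\phi_i)\Big). \tag{8}$$

**Points with $s_\infty(z)=0$ have large error.** At such a point $\langle v_\infty,z_\infty\rangle\le\eta\|z_\infty\|$, and so

$$\|z_\infty-z_\infty^*\|^2\ge(1-\eta^2)a_\infty^2\theta_\infty^2. \tag{9}$$

*Case (SM).* Take $F_m(z)=\nu z+\Phi_m(z)$ with $\nu=2/(\kappa-1)\le4/\kappa$. Then $L=2+\nu$ and $\mu=\nu$. Inequalities (8) and (9) give $\operatorname{err}\ge e^{-2E}/11$.

*Case (M).* Take $F_m=\Phi_m$, with $\nu=0$ and $L=2$. By (8) and (9), $\|z_\infty-z^*_\infty\|\ge2a_\infty/5$. Obtain $u$ from $z^*$ by moving its sink block a distance $a_\infty/5$ towards $z_\infty$. Then $\|u\|\le2R$. No arc leaves the sink, so $F(u)=(u-z^*)/a_\infty^2$. Thus $\operatorname{Gap}(z)\ge1/25$, and $\operatorname{err}\ge1/(50N)$.

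*Case (NM).* By [21], the closed unit ball of $\ell_2$ admits a Lipschitz retraction onto its unit sphere. Composing it with the projection onto the ball gives a Lipschitz map $\Psi:\ell_2\to\ell_2$ with $\|\Psi(y)\|=1$ and $\langle\Psi(y),y\rangle\ge-1$ for all $y$. Take $\nu=0$ and

$$F_m(z,y)=\Big(\Phi_m(z),\ \tfrac1{32}[1-4s_\infty(z)]_+\Psi(y)\Big).$$

Since $a_\infty\ge1$, these operators are Lipschitz with an absolute constant $L\ge2$.

If the second component is nonzero, then $s_\infty(z)<1/4$, while $s_\infty^*\ge1/2$. In that case (7) gives $\langle\Phi(z),z-z^*\rangle\ge1/32$. Hence $(z^*,0)$ is a Minty solution. If $s_\infty(z)=0$, then $\|F(z,y)\|\ge1/32$, so $\operatorname{err}\ge c/N$.

**All outputs have $s_\infty=0$.** Consider an ideal run in which the oracle of node $m$ in round $t$ replaces $s_j$ by zero for every $j\in I\setminus I(m,t)$. By properties 2 and 3 and induction, that node's queries and output depend only on the algorithm's coins and on $(v_i)_{i\in I(m,t)}$.

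For $j\notin I(m,t)$, each such point is therefore independent of $v_j$. By the spherical cap bound, it has $s_j>0$ with probability at most $e^{-d\eta^2/2}$. Choose $d$ so that

$$|I|\,M(K+1)(q+1)\,e^{-d\eta^2/2}\le1/2.$$

With probability at least $1/2$, none of these events occurs. The real and ideal runs then coincide, and all outputs have $s_\infty=0$. Some fixed choice of $(v_i)$ retains this probability over the algorithm's coins. $\blacksquare$

### C.2 Proof of Theorem 5.3(b)

Take a partition and barriers $(A_j,B_j)$, $j=1,\dots,n$, that attain $W(K)$, or $W_\kappa(K)$ in (SM). Use the path $0\to1\to\dots\to3n\to\infty$ with unit flow.

Give the vertices $3j-2$, $3j-1$ and $3j$ mass $x_j=M/|A_j|$ each. The arc into $3j-1$ is held by $A_j$, and the arc into $3j$ is held by $B_j$. All other arcs are held by every node. Property 1 holds, and $N=6\sum_jx_j$.

For $t_{j-1}<t\le t_j$, let $I(m,t)=\{1,\dots,3j-1\}$ if $m$ is reached from $A_j$ in rounds $t_{j-1}+1,\dots,t-1$. Otherwise let $I(m,t)=\{1,\dots,3j-2\}$. Property 2 is immediate. Property 3 holds because unreached nodes lie outside $A_j$ and reached nodes lie outside $B_j$.

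In (M) and (NM), we have $N=6W(K)$. In (SM), subadditivity of $x\mapsto\ln(1+x)$ bounds the sink's term in $E$ by the sum of the others. Since $x_j\le M$,

$$E\le6\sum_j\ln(1+4x_j/\kappa)\le C\,\frac{W_\kappa(K)}\kappa\log\Big(2+\frac M\kappa\Big).$$

Lemma C.1 completes the proof. $\blacksquare$

### C.3 Proof of Theorem 5.2

**The diameter term.** Take $z^0=0$, a unit vector $v$, and two nodes at distance $d_{\max}$. Give one of them the operator $L(z\pm MRv)$, and give all other nodes $Lz$.

If $K<d_{\max}$, the output of the other endpoint does not depend on the sign. Every point is at distance at least $R$ from one of the two solutions. For that sign it has $\operatorname{err}\ge1/4$ in all three cases. So $\varepsilon<1/8$ forces $K\ge d_{\max}$.

**The main term.** Let $A$ attain $\omega$. Put $x_m=\operatorname{dist}(m,A)$ and $T=K+1+d_{\max}\le3K$. Use vertices $X_1,\dots,X_T$ and $Y_1,\dots,Y_{T+\max_mx_m}$, each of mass $1/\omega$. Read $X_i$ as the source when $i\le0$. The arcs are as follows.

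| Arc | Range | Flow | Held by |
|---|---|---|---|
| $X_{i-x_m}\to Y_i$ | $m\notin A$, $1\le i\le T+x_m$ | $1/(M\omega)$ | node $m$ |
| $Y_i\to X_i$ | $1\le i\le T$ | $(M-\lvert A\rvert)/(M\omega)$ | $A$ |
| $Y_i\to\infty$ | $i>T$ | inflow of $Y_i$ | all nodes |

Flow is conserved, and its value is $\sum_mx_m/(M\omega)=1$. Every load is at most $1/\omega$, since $|A|\ge M/2$. At each interior vertex, a node holds at most one entering arc and one leaving arc. The sink has mass at least $1$. So property 1 holds, and $N\le6T/\omega\le18K/\omega$.

Let

$$I(m,t)=\{X_i:1\le i\le t+d_{\max}-x_m\}\cup\{Y_i:1\le i\le t+d_{\max}\}.$$

Property 2 holds because $x_m$ changes by at most one along an edge. For property 3, consider the three kinds of arcs.

- For the first kind, a tail in $I(m,t)\cup\{0\}$ implies $i\le t+d_{\max}$.
- For the second kind, the holders have $x_m=0$.
- For the third kind, the tail never lies in $I(m,t)$.

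Lemma C.1 now gives $\varepsilon\ge c\,\omega/K$ in (M) and (NM), and $\varepsilon\ge c\exp(-CK/(\kappa\omega))$ in (SM). Together with $K\ge d_{\max}$, these are the claimed bounds.

**Comparing $\omega$ with $\bar d$.** Let $\varphi$ be a 1-Lipschitz real function on the graph, with median $\varphi_0$. Applying the definition of $\omega$ to $\{\varphi\le\varphi_0\}$ and to $\{\varphi\ge\varphi_0\}$ gives

$$\frac1M\sum_m|\varphi(m)-\varphi_0|\le2\omega. \tag{10}$$

Taking $\varphi=\operatorname{dist}(\cdot,B)$ shows that any two sets $B,B'$ of at least $M/16$ nodes are within distance $32\omega$. By Lemma B.1, some node has at least $M/16$ nodes within distance $32\omega\ell$. It then has more than $M/2$ nodes within distance $32\omega(\ell+1)$. Its mean distance to all nodes is therefore at most $32\omega(\ell+1)+\omega\le65\omega\ell$. The triangle inequality gives $\bar d\le130\omega\ell$.

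For every connected planar graph, Rabinovich's theorem [20] provides a 1-Lipschitz real function $\varphi$ with

$$\frac1{M^2}\sum_{m,m'}|\varphi(m)-\varphi(m')|\ge c\bar d.$$

By (10), the left side is at most $4\omega$. $\blacksquare$
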